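# Size-Independent Contingency Lists for Kron-Reduced Electric Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kron reduction compresses a linear power network of any size into a matrix on its $g$ machine or boundary nodes, but each outage in the eliminated part calls for a new reduction. We show that the outages can be compressed as well. We assume that the branch impedances lie in a fixed sector of opening less than $\pi$, which covers resistive-inductive networks, and we measure errors on the scale of the intact reduced network. For fixed accuracy and fixed $k$, the outages of at most $k$ lines or buses then produce only $O(g^k)$ different reduced networks. The bound does not depend on the number of passive buses, on the topology or on the magnitudes of the impedances, and its exponent is optimal. Every such network therefore has an equivalent with $O(g)$ buses that reproduces all its single-line outages to fixed accuracy. In the DC approximation, $O(g/\epsilon^2)$ representative lines reproduce, after rescaling, the response to every Dirac-$\delta$ line fault that isolates no passive bus, with an error of at most $\epsilon$ times an a priori bound on that response. The same lines serve for all operating points, inertias and dampings. Their number is optimal in order for $g^{-1/2}\le\epsilon\le 2^{-1/2}$.

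## I. Introduction

The security of an electric power grid is assessed by going through a list of contingencies and computing the transient caused by each. Only some buses take part in the dynamics. The others are passive, and Kron reduction eliminates them, leaving a matrix on $g$ retained nodes [1], [2]. The same operation replaces a neighboring grid by an equivalent on its boundary buses. The size of the model is then independent of the physical network. The length of the contingency list is not, because every eliminated line and bus can fail, and every failure has its own reduced matrix.

Coletta and Jacquod [3] extended quadratic performance measures [4], [5] from nodal disturbances to line faults. To do so they determined how the fault of one physical line appears in the reduced network. It is a rank-one perturbation, with a denominator that is small when the line has no good detour. Because of these denominators, eliminated lines cannot be neglected. Even with two machines, arbitrarily many line faults can be severe (Section VI).

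Their formulas raise a question about the set of all faults: how many different faults can $g$ machines experience? Counting lines gives a bound that grows with the physical network. Covering all bounded rank-one perturbations gives a bound that is exponential in $g$.

We show that, at fixed accuracy, the answer is linear in $g$. Our results concern linear networks with impedances in a fixed sector of opening less than $\pi$. Errors are measured on the scale of the intact network, which we show to be necessary.

1. In the DC model of [3], $O(g/\epsilon^2)$ lines represent all single-line faults up to rescaling and an error $\epsilon$ (Theorem 1).
2. For DC and lossy AC networks, and for fixed $k$ and $\epsilon$, a list of $O(g^k)$ outages represents the reduced matrices of all outages of at most $k$ lines or buses (Theorem 2). No rescaling is needed, buses may have any degree, and outages may split the network. Bus outages were proposed as future work in [3].
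3. For single-line outages, this gives a network equivalent with $O(g)$ buses. The approximation carries over to the nonlinear transients of the classical machine model on bounded time intervals (Corollaries 1 and 2).

Equivalents of Ward type are normally used for contingencies in the retained area, and their accuracy is tested numerically [6]. Screening methods identify the critical contingencies of a given grid [7]–[9]. Spectral vertex sparsifiers approximate the Kron reduction of an intact graph [10], or update it after edge changes by accessing the full graph [11]. Closest in spirit are small graphs that preserve all terminal cuts of bounded size [12], [13], which concern connectivity and not impedances. We know of no earlier bound on the number of electrically different outages that is both independent of the network size and subexponential in $g$.

Our proof uses a random process that deletes or reweights lines of low energy while preserving the electrical response on average. This idea is due to Li and Schild [10], and a related process appears in [14]. The new estimate, Proposition 1, bounds the error on every line current, and on every combination of line currents, at its own natural scale. This is what the small denominators require. The process ends in a network with few independent loops, whose lines fall into few series classes. Bounding the size of a separated family through a random simplification is in the spirit of [15].

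Section II fixes the notation and Section III describes the network model. Section IV constructs the sparse approximation of the currents. The main results are proved in Section V, and their optimality is examined in Section VI. Section VII concludes.

## II. Mathematical notation and preliminaries

We write $X^\top$, $X^*$ and $X^\dagger$ for the transpose, conjugate transpose and pseudoinverse of a matrix, and $X^{\dagger/2}=(X^\dagger)^{1/2}$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. A vector of line weights is identified with the corresponding diagonal matrix.

Let $\mathcal E$ be a finite set of lines and $W\subset\mathbb R^{\mathcal E}$ a subspace, with complexification $W^{\mathbb C}$. For weights $z_e$ with positive real parts, define

$$K(W,z)=S\,(S^\top z\,S)^{-1}S^\top, \tag{1}$$

where the columns of $S$ form a real basis of $W$. This does not depend on the basis, and $K(\{0\},z)=0$.

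For positive weights $\rho$, let $K=K(W,\rho)$ and let $K_e$ be its $e$-th column. Then $\rho^{1/2}K\rho^{1/2}$ is the orthogonal projector onto $\rho^{1/2}W$. Hence $K$ is positive semidefinite, it increases with $W$, and

$$K\rho x=x\ \ (x\in W),\qquad K\rho K=K,\qquad 0\le\rho_eK_{ee}\le1,\qquad \sum_e\rho_eK_{ee}=\dim W. \tag{2}$$

Suppose that $q_e=\rho_eK_{ee}>0$. The projector description and the Sherman–Morrison formula give two updates:

$$\begin{aligned}
W\to W\cap\{x_e=0\}&:\quad K\to K-K_eK_e^\top/K_{ee},\\
\rho_e\to\rho_e\,q_e/(1+q_e)&:\quad K\to K+q_e\,K_eK_e^\top/K_{ee}.
\end{aligned} \tag{3}$$

We also use the standard volume bound. In a real normed space of dimension $d$, a ball of radius $R$ contains at most $(1+2R/s)^d$ points at mutual distances greater than $s$.

## III. Power network model and contingencies

The physical network is a connected graph with line set $\mathcal E$. Each line joins two distinct nodes, and parallel lines are allowed. There are $g\ge2$ *retained* nodes, and all other nodes are *passive*. The oriented incidence matrix has row blocks $B_g$ and $B_c$ for these two sets. Line $e$ has impedance $z_e\ne0$, and we put $\rho_e=|z_e|$.

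**Assumption 1.** There are $\phi\in\mathbb R$ and $\kappa\in(0,1]$ such that $\operatorname{Re}(e^{-i\phi}z_e)\ge\kappa|z_e|$ for all $e$.

Resistive-inductive networks satisfy this with $\kappa=1/\sqrt2$. Capacitive branches are allowed only insofar as the inequality holds. A common phase factor changes none of the norms below, so we take $\phi=0$ in the proofs.

An *element* is a line or a node. An *outage* $F$ is a set of elements. It removes the lines in $F$ and all lines incident with the nodes in $F$. The real currents that obey Kirchhoff's law at the passive nodes after the outage form the space

$$W_F=\{x\in\mathbb R^{\mathcal E}:\ B_cx=0,\ \ x_e=0\text{ for every line removed by }F\}.$$

Impose voltages $u$ at the retained nodes. Ohm's law states that the current $x\in W_F^{\mathbb C}$ satisfies $\xi^\top(zx-B_g^\top u)=0$ for all $\xi\in W_F$. Thus $x=K(W_F,z)B_g^\top u$, and the injected currents are $Y_Fu$ with

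$$Y_F=B_g\,K(W_F,z)\,B_g^\top. \tag{4}$$

This is the Kron-reduced admittance matrix after the outage. Passive nodes that are cut off from all retained nodes drop out of it automatically.

Our reference scale is the reduced Laplacian of the intact network with weights $1/|z_e|$,

$$\Lambda=B_g\,K(W_\emptyset,\rho)\,B_g^\top .$$

Its kernel consists of the constant vectors, which every $Y_F$ annihilates. We compare reduced matrices in the norm

$$\|X\|_\Lambda=\|\Lambda^{\dagger/2}X\Lambda^{\dagger/2}\|. \tag{5}$$

This setting contains two standard dynamical models.

*1) The DC model.* Here $z_e=1/b_e$, where $b_e>0$ is the susceptance. Then $\kappa=1$ and $\Lambda=Y_\emptyset=L_{\rm red}$ is the reduced Laplacian. Passive buses may carry constant power injections. Let $K=K(W_\emptyset,\rho)$, let $(\chi_g,\chi_c)$ be the incidence vector of line $e$, and let $L^{gc}$, $L^{cc}$ be blocks of the physical Laplacian. Then

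$$K_{ee}=b_e\big(1-b_e\chi_c^\top[L^{cc}]^{-1}\chi_c\big),\qquad B_gK_e=b_e\big(\chi_g-L^{gc}[L^{cc}]^{-1}\chi_c\big).$$

We have $K_{ee}=0$ exactly when the loss of $e$ cuts some passive bus off from all machines. For every other line, with pre-fault flow $P_e$, define the *signature* and the *amplitude*

$$s_e=\frac{B_gK_e}{\sqrt{K_{ee}}},\qquad \sigma_e=\frac{P_e}{\sqrt{K_{ee}}}. \tag{6}$$

The three types of line fault treated in [3] then take one form. While $e$ is out, the angle deviations of the machines obey

$$M\ddot\varphi+D\dot\varphi+L_{\rm red}\varphi=s_e\,(\sigma_e+s_e^\top\varphi), \tag{7}$$

where $M$ and $D$ contain the inertias and dampings. For a Dirac-$\delta$ fault, the right-hand side is multiplied by $\tau\delta(t)$, and the machines receive the impulse $\tau\sigma_es_e$. The operating point enters only through $\sigma_e$.

Signatures are orthogonal to the constant vectors. Since $Y_{\{e\}}=L_{\rm red}-s_es_e^\top$ is positive semidefinite, they satisfy $|L_{\rm red}^{\dagger/2}s_e|\le1$.

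*2) The classical AC model* [16]. The retained nodes are the ground and the internal nodes of the machines. The lines include the transient reactances and the constant-impedance loads. With $u_j=v_je^{i\theta_j}$ at machine $j$, $v_j$ constant, and $u=0$ at the ground,

$$m_j\ddot\theta_j+d_j\dot\theta_j=P_j-\operatorname{Re}\big(u_j\overline{(Y(t)u)_j}\big). \tag{8}$$

Here $m_j>0$, and $Y(t)$ equals $Y_F$ during the outage and $Y_\emptyset$ otherwise.

## IV. Sparse approximation of network currents

We first show that currents of bounded total energy can be approximated by currents confined to few independent loops.

**Proposition 1 (Sparse approximation).** *Let $W\subset\mathbb R^{\mathcal E}$ be any subspace, let $\rho$ be positive weights, and let $\eta>0$. Let $h$ be a matrix with columns in $W^{\mathbb C}$, rows $h_e$, and energy $\nu_0=\sum_e\rho_e|h_e|^2$. There are a random subspace $W'$, obtained from $W$ by requiring some coordinates to vanish, and a random matrix $h'$ with columns in $W'^{\,\mathbb C}$, such that*

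$$\dim W'\le\frac{20\,\nu_0}{\eta^2},\qquad \mathbb E\,|a^*(h'-h)|^2\le\eta^2\,a^*K(W,\rho)\,a\quad\text{for all }a\in\mathbb C^{\mathcal E}. \tag{9}$$

*If $h$ is real, so is $h'$.*

*Proof.* Put $r=20\nu_0/\eta^2$, $K=K(W,\rho)$ and $f=\rho h$. By (2), $h=Kf$ and $\nu_0=\operatorname{tr}(f^*Kf)$.

If $r<20$, take $W'=\{0\}$ and $h'=0$. The Cauchy–Schwarz inequality gives $|a^*h|^2\le\nu_0\,a^*Ka$, which proves (9). Otherwise let $n=\lfloor r\rfloor\ge20$. If $\dim W\le n$, take $W'=W$ and $h'=h$.

In the remaining case we update $W$ and $\rho$ randomly, keeping $f$ and $h$ fixed, until $\dim W=n$. We then output the final $W$ and $h'=Kf$. Below, $W$, $\rho$ and $K$ denote the current values.

Fix $a$, and write $N=\dim W$, $\nu=\operatorname{tr}(f^*Kf)$ and $A=a^*Ka$. For lines with $K_{ee}>0$, set

$$q_e=\rho_eK_{ee},\qquad \lambda_e=\frac{|K_e^\top f|^2}{K_{ee}},\qquad \alpha_e=\frac{|a^*K_e|^2}{K_{ee}} .$$

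Then $\lambda_e\le\nu$ and $\alpha_e\le A$, and (2) gives

$$\sum_eq_e=N,\qquad\sum_eq_e\lambda_e=\nu,\qquad\sum_eq_e\alpha_e=A. \tag{10}$$

Call such a line *light* if $\lambda_e\le2\nu/N$. By (10), $\sum_{\rm light}q_e\ge N/2$.

In one step we choose a light line $e$ uniformly. With probability $q_e/(1+q_e)$ we apply the first update in (3), and otherwise the second. This rule does not involve $a$. The weights stay positive. Each step lowers $N$ by one with probability at least $1/(4|\mathcal E|)$, so the process stops almost surely.

Given $e$, the matrix $K$ changes by $\xi K_eK_e^\top/K_{ee}$, where $\xi\in\{-1,q_e\}$ satisfies

$$\mathbb E\,\xi=0,\qquad\mathbb E\,\xi^2=q_e .$$

The quantities $\nu$ and $A$ change by $\xi\lambda_e$ and $\xi\alpha_e$. Consequently both $\nu A$ and $|a^*(Kf-h)|^2$ increase in expectation by $q_e\lambda_e\alpha_e$.

Consider the potential

$$\Phi=|a^*(Kf-h)|^2+c_N\,\nu A,\qquad c_N=\frac{16}{n-2}-\frac{16}{N-2}.$$

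For $N>n$ we have $0\le c_N\le1$ and $c_N-c_{N-1}\ge16/(N-2)^2$. Given $e$, the expected change of $\Phi$ is

$$(1+c_N)\,q_e\lambda_e\alpha_e\;-\;(c_N-c_{N-1})\,\frac{q_e}{1+q_e}\,(\nu-\lambda_e)(A-\alpha_e). \tag{11}$$

Sum (11) over the light lines. By (10), the first terms add up to at most $2\cdot(2\nu/N)\cdot A=4\nu A/N$. Since $q_e\le1$, the subtracted terms add up to at least

$$\frac{16}{(N-2)^2}\cdot\frac12\cdot\nu\Big(1-\frac2N\Big)\cdot\Big(\frac N2-1\Big)A=\frac{4\nu A}{N}.$$

Hence $\Phi$ is a nonnegative supermartingale. Its final value is $|a^*(h'-h)|^2$. With $A_0$ the initial value of $A$, Fatou's lemma gives

$$\mathbb E\,|a^*(h'-h)|^2\le\frac{16\,\nu_0A_0}{n-2}\le\frac{16\,\nu_0A_0}{r-3}\le\frac{20\,\nu_0A_0}{r}=\eta^2A_0 .\qquad\blacksquare$$

**Remark 1.** When $a$ is the unit vector of line $e$, (9) bounds the mean square error on $h_e$ by $\eta^2K_{ee}$. The approximation therefore survives the division by $\sqrt{K_{ee}}$ in (6), however small that number is.

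The graph structure enters only in the next statement. Its first part is a classical fact on series classes [17], which we prove for completeness.

**Proposition 2 (Series classes).** *Let $W'=W_F$ for some outage $F$, and let $N=\dim W'$. Call a line live if its coordinate does not vanish identically on $W'$.*

*(i) The live lines fall into at most $3N$ classes, in each of which the coordinates are proportional on $W'$.*

*(ii) At most $2N$ passive nodes meet three or more live lines. At any other passive node, all incident live lines belong to one class.*

*Proof.* We prove (i) for the kernel of any matrix with at most two nonzero entries per column. Apply the following reductions as long as possible.

- Discard a zero row.
- If a row has one nonzero entry, the corresponding coordinate vanishes. Discard that row and column.
- If a row has two nonzero entries, two coordinates are proportional. Substitute one for the other and discard the row. The merged column again has at most two nonzero entries.

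These reductions preserve the dimension of the kernel and the number of classes. At the end, suppose $p$ columns remain. Every row has at least three nonzero entries, so there are at most $2p/3$ rows. Hence $N\ge p/3$, and there are at most $p$ classes.

For (ii), note that $W'$ is the kernel of $B_c$ restricted to the live lines, whose number we call $\ell$. No passive node meets exactly one of them. Let $n_2$ passive nodes meet exactly two, and $n_3$ meet three or more. Then $2n_2+3n_3\le2\ell$, so $N\ge\ell-n_2-n_3\ge n_3/2$. At a node with two live lines, Kirchhoff's law makes their currents proportional. $\blacksquare$

## V. Representative contingencies: Upper bounds

We begin with single-line faults in the DC model. A quadratic performance measure is the squared norm of an output trajectory, which depends linearly on the impulse. We therefore allow an arbitrary linear map of the signatures.

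**Theorem 1 (Representative line faults).** *Consider the DC model. Let $\mathcal T$ be a linear map from $\mathbb R^g$ to a real Hilbert space, let $\nu=\operatorname{tr}(\mathcal TL_{\rm red}\mathcal T^*)$, and let $\epsilon>0$. There is a set $\mathcal R$ of at most $960\,\nu/\epsilon^2$ lines with the following property. Every line $e$ with $K_{ee}>0$ satisfies either $\|\mathcal Ts_e\|\le\epsilon$ or*

$$\|\mathcal Ts_e-t\,\mathcal Ts_{e'}\|\le\epsilon\quad\text{for some }e'\in\mathcal R,\ t\in[-1,1]. \tag{12}$$

*For $\mathcal T=L_{\rm red}^{\dagger/2}$ one has $\nu=g-1$.*

*Proof.* The range of $\mathcal T$ is finite-dimensional, so we may treat $\mathcal T$ as a matrix. Put $w_e=\mathcal Ts_e$ and go through the lines in order of decreasing $|w_e|$. Add $e$ to $\mathcal R$ if $|w_e|>\epsilon$ and $w_e$ is at distance greater than $\epsilon$ from $\mathbb Rw_{e'}$ for each $e'$ already added. A rejected line satisfies the conclusion, because the coefficient of the orthogonal projection obeys $|t|\le|w_e|/|w_{e'}|\le1$.

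It remains to bound $|\mathcal R|$. The matrix $h=KB_g^\top\mathcal T^\top$ has rows $\sqrt{K_{ee}}\,w_e^\top$, and its energy is $\nu$ by (2). Apply Proposition 1 on $W_\emptyset$ with $\eta^2=\epsilon^2/8$, so that $\dim W'\le160\,\nu/\epsilon^2$. Call $e\in\mathcal R$ *good* if

$$\big|w_e^\top-h'_e/\sqrt{K_{ee}}\big|\le\epsilon/2 .$$

By Markov's inequality, each line is good with probability at least $1/2$. Fix an outcome in which at least half of $\mathcal R$ is good.

A good line is live, since $|w_e|>\epsilon$. Suppose that two good lines $e$ and $e'$ lie in the same class of Proposition 2, with $e'$ added first. Then $w_e$ and $w_{e'}$ are both within $\epsilon/2$ of a common one-dimensional subspace. The sine of the angle between them is thus at most

$$\frac{\epsilon}{2|w_e|}+\frac{\epsilon}{2|w_{e'}|}\le\frac{\epsilon}{|w_e|}.$$

So $w_e$ is within $\epsilon$ of $\mathbb Rw_{e'}$, and $e$ would have been rejected. Each class therefore contains at most one good line, and $|\mathcal R|\le2\cdot3\cdot160\,\nu/\epsilon^2$. $\blacksquare$

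If $\mathcal T$ maps an impulse to a performance output, $\nu$ is the squared $\mathcal H_2$-norm of the reduced system with nodal inputs weighted by $L_{\rm red}^{1/2}$. A single nodal performance measure thus bounds the number of different line faults.

The choice $\mathcal T=L_{\rm red}^{\dagger/2}$ gives a set $\mathcal R$ that depends on the susceptances alone. For any other output map $\mathcal T'$, the response $y_e=\tau\sigma_e\mathcal T's_e$ to a Dirac-$\delta$ fault then satisfies

$$\|y_e-t\,\tau\sigma_e\,\mathcal T's_{e'}\|\le\epsilon\cdot\tau|\sigma_e|\,\|\mathcal T'L_{\rm red}^{1/2}\|, \tag{13}$$

with $t=0$ in the first alternative of the theorem. The factor multiplying $\epsilon$ is the a priori bound on $\|y_e\|$ that follows from $|L_{\rm red}^{\dagger/2}s_e|\le1$. To this accuracy, $O(g/\epsilon^2)$ simulations give the responses to all these faults at all operating points. No relation between inertias and dampings is needed.

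We now turn to actual outages, without rescaling, in networks that may be lossy.

**Theorem 2 (Representative $N-k$ contingencies).** *Suppose Assumption 1 holds, and let $0<\epsilon\le1$ and $k\ge1$. Let $\mathcal F$ be a family of outages of at most $k$ elements each, such that $\|Y_F-Y_{F'}\|_\Lambda>\epsilon$ for all distinct $F,F'\in\mathcal F$. Then*

$$|\mathcal F|\le n_k:=\Big(\frac{C\,k\,g}{\kappa^6\epsilon^2}\Big)^{k}\Big(\frac{9}{\kappa\epsilon}\Big)^{k(k+1)}, \tag{14}$$

*where $C$ is an absolute constant. Consequently there is a list of at most $n_k$ such outages that contains, for every outage $F$ of at most $k$ elements, an $F'$ with $\|Y_F-Y_{F'}\|_\Lambda\le\epsilon$. For positive real impedances, the exponent $k(k+1)$ can be halved.*

*Proof.* The list is any maximal family $\mathcal F$, so it suffices to prove (14). We use induction on $k$ and prove slightly more. For any fixed outage $F_0$, the bound holds when $Y_F$ is replaced by $Y_{F_0\cup F}$, with $\Lambda$ still that of the intact network. For $k=0$ there is only one outage.

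*Step 1: the effect of an outage.* Choose a real basis matrix $S$ of $W_{F_0}$ with $S^\top\rho S=I$, and set

$$Z=S^\top zS,\qquad J=S^\top B_g^\top\Lambda^{\dagger/2},\qquad H=Z^{-1}J .$$

Then $\|Z\|\le1$ and $\operatorname{Re}(x^*Zx)\ge\kappa|x|^2$. Since $SS^\top\preceq K(W_\emptyset,\rho)$, we also have $\|J\|\le1$. Hence $\|H\|\le1/\kappa$ and $\|H\|_{\rm F}^2\le g/\kappa^2$.

For $F\in\mathcal F$, let the real orthonormal columns of $U$ span the transposed rows of $S$ indexed by the lines that $F$ removes. Complete $U$ to an orthogonal matrix $[U,U_\perp]$. Then $SU_\perp$ is a basis matrix of $W_{F_0\cup F}$, and (4) gives

$$\Lambda^{\dagger/2}Y_{F_0\cup F}\Lambda^{\dagger/2}=J^\top U_\perp(U_\perp^\top ZU_\perp)^{-1}U_\perp^\top J. \tag{15}$$

This matrix has norm at most $1/\kappa$.

For $x=Zw$ we have $\operatorname{Re}(x^*Z^{-1}x)\ge\kappa|w|^2\ge\kappa|x|^2$. Thus $G=(U^\top Z^{-1}U)^{-1}$ exists and $\|G\|\le1/\kappa$. Moreover,

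$$Z^{-1}-U_\perp(U_\perp^\top ZU_\perp)^{-1}U_\perp^\top=Z^{-1}UGU^\top Z^{-1}, \tag{16}$$

as one checks by applying both sides to the invertible matrix $[U,ZU_\perp]$. The normalized effect of $F$ is therefore

$$\Delta_F:=\Lambda^{\dagger/2}(Y_{F_0}-Y_{F_0\cup F})\Lambda^{\dagger/2}=V^\top GV,\qquad V=U^\top H, \tag{17}$$

with $\|V\|\le1/\kappa$ and $\|\Delta_F\|\le2/\kappa$.

*Step 2: outages close to a common subspace.* Put $\delta=\kappa^2\epsilon/8$ and $\Theta=(9/\kappa\epsilon)^{k(k+1)}$. Let $\Pi$ be an orthogonal projector on $\mathbb C^g$ of rank at most $k$. We claim that at most $\Theta$ members of $\mathcal F$ satisfy

$$\|V(I-\Pi)\|\le\delta. \tag{18}$$

Indeed, (17) and (18) give $\|\Delta_F-\Pi^\top\Delta_F\Pi\|\le2\delta/\kappa^2=\epsilon/4$. The matrices $\Pi^\top\Delta_F\Pi$ of these members are thus more than $\epsilon/2$ apart. They have norm at most $2/\kappa$. They lie in the space $\{\Pi^\top X\Pi:X=X^\top\}$, whose real dimension is at most $k(k+1)$. The volume bound proves the claim.

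*Step 3: sparse approximation.* For each $F$, let the columns of $Q$ be orthonormal left singular vectors of $V$ for its $k+1$ largest singular values. If $V$ has at most $k+1$ rows, take $Q=I$.

Apply Proposition 1 on $W_{F_0}$ to $h=SH$, whose energy is $\|H\|_{\rm F}^2$, with $\eta^2=\delta^2/(8(k+1))$. Then

$$\dim W'\le r:=\frac{10240\,(k+1)\,g}{\kappa^6\epsilon^2}.$$

Write $h'=SH'$ and $V'=U^\top H'$. Taking $a=\rho Sc$ in (9) gives $\mathbb E|c^*(H'-H)|^2\le\eta^2|c|^2$ for every vector $c$. Summing over the columns $c$ of $UQ$, we obtain

$$\mathbb E\,\|Q^*(V'-V)\|_{\rm F}^2\le\delta^2/8 .$$

Call $F$ *good* if $\|Q^*(V'-V)\|_{\rm F}\le\delta/2$. By Markov's inequality we can fix an outcome in which at least half of $\mathcal F$ is good.

*Step 4: counting.* Call a node *branching* if it is retained, or if it meets at least three live lines of $W'$. By Proposition 2 there are at most $g+2r\le3r$ branching nodes, and at most $3r$ classes of live lines.

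Let $F$ be good and contain no branching node. The row space of $V'$ is spanned by the rows $h'_e$ of the lines removed by $F$. Each element of $F$ contributes nonzero rows from at most one class, and rows in one class are proportional. Hence $V'$ has rank at most $k$. Let $\Pi$ be the orthogonal projector onto the range of $V'^*$. It is one of at most $(3r+1)^k\le(4r)^k$ projectors determined by the classes.

We verify (18). Since $V'(I-\Pi)=0$, goodness gives $\|Q^*V(I-\Pi)\|\le\delta/2$. This suffices if $V$ has at most $k+1$ rows. Otherwise, $Q^*V$ is within $\delta/2$ of a matrix of rank at most $k$. The $(k+1)$-th singular value of $V$ is then at most $\delta/2$, so $\|(I-QQ^*)V\|\le\delta/2$. Adding the two bounds gives (18). By Step 2, there are at most $(4r)^k\Theta$ good outages without a branching node.

The members of $\mathcal F$ that contain a given branching node $j$ form, after removal of $j$, a separated family of outages of at most $k-1$ elements over $F_0\cup\{j\}$. We show inductively that $|\mathcal F|\le(14r)^k\Theta$. Since $r$ and $\Theta$ increase with $k$, the induction hypothesis yields

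$$|\mathcal F|\le2\big[3r\,(14r)^{k-1}\Theta+(4r)^k\Theta\big]\le(14r)^k\Theta .$$

This is (14) with $C=3\cdot10^5$. For real impedances all the matrices are real, and the dimension in Step 2 is halved. $\blacksquare$

For $k=1$, the list has $O(g/(\kappa^8\epsilon^4))$ members, and $O(g/\epsilon^3)$ in the DC model. In that model Theorem 2 concerns the reduced Laplacian only. Injections at passive buses are covered, for single-line faults, by (7) and Theorem 1.

**Corollary 1 (Contingency-preserving equivalent).** *Under the hypotheses of Theorem 2, there is a reduced network with at most $g+2kn_k$ nodes that contains a set $\mathcal R$ of physical lines and has the following properties. Every outage $F'\subset\mathcal R$ gives exactly the same matrix $Y_{F'}$ as in the physical network. Every physical outage of at most $k$ lines is within $\epsilon$, in the norm (5), of an outage of at most $k$ lines of $\mathcal R$.*

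*Proof.* Take a maximal separated family among the outages of at most $k$ lines, and let $\mathcal R$ be its union. Keep the $g$ retained nodes and the endpoints of the lines in $\mathcal R$. Eliminate all other nodes by Kron reduction, which is possible by connectedness and Assumption 1. No eliminated node meets a line of $\mathcal R$, so the elimination commutes with the removal of such lines. Maximality gives the second property. $\blacksquare$

**Corollary 2 (Nonlinear transients).** *Under Assumption 1, let $\|Y_F-Y_{F'}\|_\Lambda\le\epsilon$. Consider the solutions of (8) for $F$ and $F'$, with the same initial state and the same switching times. At time $t$ they differ by at most $c\,\epsilon\,e^{ct}$, where $c$ depends only on $g$, $\kappa$, $\|\Lambda\|$ and the machine parameters.*

*Proof.* By (15), every outage has $\|Y_F\|\le\|\Lambda\|/\kappa$. The vector field of (8) is therefore globally Lipschitz, with a constant that depends only on the listed data. It is affine in $Y$, the voltages are bounded, and $\|Y_F-Y_{F'}\|\le\epsilon\|\Lambda\|$. Gronwall's inequality gives the claim. $\blacksquare$

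Proposition 1 holds for any subspace. Applied to voltages in place of currents, it treats short circuits. Suppose that one retained node is the ground, and omit its row from $B_g$. Let $Y^{(j)}$ be the reduced admittance matrix when the passive bus $j$ is grounded. The reference scale is now $\Gamma=B_g\rho^{-1}B_g^\top$, which in the classical model is the diagonal matrix of inverse transient reactances.

**Proposition 3 (Representative short circuits).** *Suppose Assumption 1 holds, and let $0<\epsilon\le1$. There is a set of $O(g/(\kappa^8\epsilon^4))$ passive buses that contains, for every passive bus $j$, a bus $j'$ with $\|\Gamma^{-1/2}(Y^{(j)}-Y^{(j')})\Gamma^{-1/2}\|\le\epsilon$.*

*Proof.* Put $L_c=B_c\rho^{-1}B_c^\top$ and

$$S=B_c^\top L_c^{-1/2},\qquad Z=S^\top z^{-1}S,\qquad J=S^\top z^{-1}B_g^\top\Gamma^{-1/2},\qquad H=Z^{-1}J .$$

The admittances $1/z_e$ satisfy Assumption 1, and both $\rho^{-1/2}S$ and $\rho^{-1/2}B_g^\top\Gamma^{-1/2}$ are isometries. So $Z$ and $J$ obey the bounds of Step 1 above.

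Let $U$ be the normalized $j$-th column of $L_c^{-1/2}$, and let $Y$ be the intact reduced matrix. Grounding $j$ deletes its row and column from the passive block of the admittance matrix. By (16),

$$\Gamma^{-1/2}(Y^{(j)}-Y)\Gamma^{-1/2}=V^\top GV,$$

with $V$, $G$ and the norm bounds as in (17). Step 2 therefore applies with $k=1$.

Take a maximal family of buses whose normalized matrices are more than $\epsilon$ apart. Apply Proposition 1 to $h=SH$ on the range of $B_c^\top$, with weights $\rho^{-1}$ and $\eta^2=\delta^2/2$. In some outcome, at least half of the family satisfies $|V'-V|\le\delta$.

The space $W'$ consists of the vectors $B_c^\top\psi$ for which the voltage $\psi$ has no drop across certain lines. Such a $\psi$ is constant on each of $\dim W'$ groups of passive buses and vanishes elsewhere. The row $V'$ is proportional to row $j$ of the voltage matrix $L_c^{-1/2}H'$. It is thus zero or has one of at most $\dim W'=O(g/(\kappa^6\epsilon^2))$ directions. Step 2 allows at most $(9/\kappa\epsilon)^2$ of these buses in each case. $\blacksquare$

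**Remark 2.** The random process is used only in the analysis. The lists are found by a deterministic greedy pass over the outages, which requires no dynamical simulation. Our constants are large, but the greedy list of Theorem 2 is never longer than the shortest list of accuracy $\epsilon/2$ for the given network. The bounds matter when the eliminated network is much larger than the set of retained nodes.

**Remark 3.** Theorem 2 also limits outage identification from the retained nodes. Two outages within $\epsilon$ of each other cannot be told apart with certainty from an estimate of $Y_F$ whose error may reach $\epsilon/2$. At fixed accuracy and fixed $\kappa$, only $O(g)$ single outages are pairwise distinguishable in this sense.

## VI. Representative contingencies: Lower bounds

The following examples belong to the DC model.

**Proposition 4 (Optimality).**

*(i) For $g^{-1/2}\le\epsilon\le2^{-1/2}$, there is a network in which every set $\mathcal R$ as in Theorem 1, with $\mathcal T=L_{\rm red}^{\dagger/2}$, has at least $(g-1)/(8\epsilon^2)$ lines.*

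*(ii) For $\epsilon<1$, there is a network in which every list as in Theorem 2 has at least $\binom{g-1}{k}$ members.*

*(iii) For every $n$, there is a network with $g=2$ and with $n$ single-line outages $F$ such that $\|Y_F-Y_\emptyset\|_\Lambda\ge3/4$, and whose reduced susceptances differ pairwise by factors greater than 3.*

*Proof.* In (i) and (ii), all nodes are retained and all susceptances equal one. Then $s_e$ is the incidence vector of $e$, and we write $w_e=L_{\rm red}^{\dagger/2}s_e$.

(i) Let $n=\lfloor\epsilon^{-2}\rfloor$, so that $2\le n\le g$. Glue $\lfloor(g-1)/(n-1)\rfloor$ complete graphs on $n$ nodes at a common node, and attach the remaining nodes as leaves. Vectors $w_e$ in different blocks are orthogonal. Within a complete graph, $|w_e|^2=2/n$ and $|w_e^\top w_{e'}|\le1/n$ for $e\ne e'$. The squared distance from $w_e$ to $\mathbb Rw_{e'}$ is thus at least $3/(2n)>\epsilon^2$. Every line of every complete graph must belong to $\mathcal R$. There are at least $(g-1)n/4\ge(g-1)/(8\epsilon^2)$ such lines.

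(ii) Take a tree. Its $g-1$ vectors $w_e$ are orthonormal, and the normalized effect of an outage is $\sum w_ew_e^\top$, summed over the removed lines. Outages that remove different sets of lines are therefore at distance one.

(iii) Join the two retained nodes by a chain of $n$ sections. Section $j$ consists of two parallel lines with susceptances $n$ and $4^{-j}$. The reactance of the intact chain is at most one. After the loss of the strong line of section $j$, it lies between $4^j$ and $4^j+1$. Both claims follow. $\blacksquare$

Theorem 1 is thus optimal in both $g$ and $\epsilon$ over the stated range, and Theorem 2 has the optimal power of $g$ for every $k$. By (iii), no size-independent list can be exact, or accurate relative to each post-outage matrix. The same example shows that the number of severe faults is unbounded. A short list must therefore merge similar faults, and cannot be obtained merely by discarding mild ones.

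## VII. Conclusion

For linear networks with impedances in a fixed sector, Kron reduction limits the number of different contingencies as well as the number of variables. At fixed accuracy on the scale of the intact network, $g$ retained nodes can distinguish only $O(g^k)$ outages of at most $k$ lines or buses. An equivalent with $O(g)$ buses reproduces all single-line outages, including those inside the eliminated area.

Several questions remain open. For $k\ge2$, the $O(g^k)$ representative outages might be chosen among only $O(g)$ lines, as the results on bounded cuts [12], [13] suggest. This would give an $N-k$ equivalent of linear size. We have not determined the optimal power of $\epsilon$ in Theorem 2. Our proofs also do not cover nonlinear passive networks, such as AC networks with constant-power loads.
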